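\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

\title{Sharp bounds on the number of maxima of the non-area-specific
adjusted residual likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical Bayes confidence interval of Hirose (2016) estimates the model
variance $A$ of the Fay--Herriot model by maximizing the residual likelihood
multiplied by $A^k$. The maximizer was shown to be unique when the sampling
variances are equal. We determine how far this result extends. Suppose that
the sampling variances differ by at most a factor $\rho$ and that there are
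$n>2k$ residual degrees of freedom. Over all designs and data, the largest
number of local maxima is exactly one plus the number of terms below $\rho$ in
the sequence $2,\ 3+\sqrt3,\ 5+\sqrt{15},\ldots$. These terms are the
reciprocals of the smallest zeros of the Legendre polynomials on $[0,1]$. For
$k>0$, all of these maxima can be global. For fixed $k$ and a fixed number of
covariates, the largest number at a given $n$ is of order
$\min\{n,\rho^{1/2}\}$ if $k=0$, and of order
$\min\{n,\rho^{1/4}(\log en)^{1/2},\rho^{1/2}\}$ if $k>0$. We also find the
leading constant when $\rho\to\infty$ and $\log n/\log\rho\to\infty$. All
results concern the worst case over the data.
\end{abstract}

\section{Introduction}
Small area estimation compensates for small samples by linking the areas
through a model. For area-level data, the usual choice is the model of Fay and
Herriot (1979): for $i=1,\ldots,m$,
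\begin{align*}
\text{Level 1: }& y_i\mid\theta_i\stackrel{ind.}{\sim}N(\theta_i,D_i);\\
\text{Level 2: }& \theta_i\stackrel{ind.}{\sim}N(x_i'\beta,A).
\end{align*}
The sampling variances $D_i$ are known, while $\beta\in\mathbb R^p$ and $A$ are
not. The same model underlies random-effects meta-analysis. With
$X=(x_1,\ldots,x_m)'$ and $V=\diag(A+D_1,\ldots,A+D_m)$, the residual
likelihood is
\[
L_{RE}(A|y)=|X'V^{-1}X|^{-1/2}|V|^{-1/2}\exp(-y'Py/2),
\]
where $P=V^{-1}-V^{-1}X(X'V^{-1}X)^{-1}X'V^{-1}$.

Yoshimori and Lahiri (2014) multiplied $L_{RE}$ by an area-specific factor and
obtained an interval for $\theta_i$ that has coverage error $O(m^{-3/2})$ and is
shorter than the direct interval. Hirose (2016) found a non-area-specific (NAS)
factor that gives the same order of accuracy. The estimator $\hat A^{NAS}$
maximizes
\[
L_k(A)=A^kL_{RE}(A|y)
\]
with $k=(1+z^2)/4$, where $z$ is the upper $\alpha/2$ point of $N(0,1)$. It is
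substituted for $A$ in
\begin{equation}\label{interval}
(1-B_i)y_i+B_ix_i'\tilde\beta\ \pm\
z\sqrt{g_{1i}+g_{2i}+\tfrac{7-z^2}{4}\,g_{3i}} .
\end{equation}
Here $B_i=D_i/(A+D_i)$, $\tilde\beta$ is the weighted least squares estimator,
$g_{1i}=AB_i$, $g_{2i}=B_i^2x_i'(X'V^{-1}X)^{-1}x_i$ and
$g_{3i}=2B_i^2/\{(A+D_i)\tr V^{-2}\}$. The interval (\ref{interval}) is used for
every area in which it is shorter than the direct one. The family $L_k$ also
contains residual maximum likelihood (REML, $k=0$) and the adjustment of Li and
Lahiri (2010) and Morris and Tang (2011), for which $k=1$.

The advantage of the NAS method is that one maximization is shared by the
areas. It therefore matters whether this maximization has one answer. Hirose
(2016, Theorem 2) proved that a maximizer exists when $m-p>2k$, and that it is
unique in the balanced case $D_1=\cdots=D_m$. Yoshimori and Lahiri (2014,
Theorem 2 and Remark 1) also proved uniqueness only in the balanced case, and
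warned of multiple maxima.

Multiple maxima are known to occur in variance component models; see Henn and
Hodges (2014), and see Rukhin (2011) for the likelihood equations of
meta-analysis. The closest general results that we know are algebraic. Gross et
al.\ (2012) showed that the REML equations of a one-way layout with $m$ distinct
group sizes have $2m-3$ complex solutions, and gave bimodal examples.
Grz\k{a}dziel (2016) studied such degrees for models with two variance
components. In the present model, a degree count gives a bound that is linear
in $m$, however close together the $D_i$ are. It does not tell how many maxima
can actually occur.

We answer the following questions.

\medskip\noindent{\bf Questions}
\begin{description}
\item[(i)] How many maxima can $L_k$ have if the sampling variances differ by at
most a factor $\rho$?
\item[(ii)] Can another adjustment factor, of smaller order than the
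likelihood, lower this number for all $m$?
\item[(iii)] For a given $m$, how much does the factor $A^k$ help in comparison
with REML?
\end{description}

\noindent{\bf Regularity conditions}
\begin{description}
\item[C1] $\mathrm{rank}(X)=p$, $k\ge0$ and $n=m-p>2k$;
\item[C2] $D_i>0$ and $\max_iD_i\le\rho\min_iD_i$.
\end{description}
These conditions are assumed throughout. Nothing is assumed about the leverages
or the distribution of $y$.

\section{Number of maxima of the adjusted residual likelihood}
A \emph{mode} is a local maximizer on $[0,\infty)$. The point $A=0$ can be a
mode of $L_k$ only if $k=0$. Let $M_k(X,\rho)$ be the largest number of modes of
$L_k$ over all $y\in\mathbb R^m$ and all sampling variances that satisfy C2.

Let $P_q$ be the Legendre polynomial of degree $q\ge1$, and let $1/\rho_q$ be
the smallest zero of $w\mapsto P_q(2w-1)$. Thus
\[
\rho_1=2,\quad\rho_2=3+\sqrt3,\quad\rho_3=5+\sqrt{15},\quad
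\rho_4\approx14.40,\quad\rho_5\approx21.32 .
\]
This sequence increases strictly. By Szeg\H{o} (1975, Theorem 8.1.2),
\begin{equation}\label{MH}
\rho_q\sim(2q/j_0)^2\qquad(q\to\infty),
\end{equation}
where $j_0\approx2.4048$ is the first positive zero of the Bessel function
$J_0$. Our first theorem answers questions (i) and (ii).

\begin{thm}\label{t1}
Let $q\ge1$.
\begin{enumerate}
\item[(1)] If $\rho\le\rho_q$, then $M_k(X,\rho)\le q$ for all $m$, $X$ and $k$.
\end{enumerate}
If $\rho>\rho_q$ and $p$ is fixed, then for each large $m$ there are sampling
variances satisfying C2, not depending on $X$, with the following properties.
\begin{enumerate}
\item[(2)] Fix $k>0$. For all large $m$ and every $X$, there is a $y$ for which
$L_k$ has exactly $q+1$ global maximizers.
\item[(3)] Take any sequence of matrices $X$ and of adjustment factors
$\tilde L_m(A)$ that are free of $y$, continuous on $[0,\infty)$, and positive
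and differentiable on $(0,\infty)$. Suppose that $(\log\tilde L_m)'(A)=o(m)$ for
each $A>0$. Then for all large $m$ there is a $y$ for which $\tilde L_mL_{RE}$
has at least $q+1$ modes.
\end{enumerate}
\end{thm}

All theorems are proved in Appendix A. Part (3) applies to REML and allows
area-specific factors. Together with (\ref{MH}), the theorem gives the
following.

\begin{col}\label{c1}
For fixed $k\ge0$ and $p$,
\[
\max_{m,X}M_k(X,\rho)=1+\#\{q\ge1:\rho_q<\rho\}.
\]
As $\rho\to\infty$, this number is asymptotic to $(j_0/2)\sqrt\rho$.
\end{col}

\begin{remark}
The Legendre polynomials enter for the following reason. When $m$ is large, a
score with $2q$ zeros near the origin forces the squared residual contrasts to
act as the weights of a quadrature rule of degree $2q-1$, whose nodes are
sampling precisions. The weights are nonnegative, and among such rules the
Gauss rule keeps its smallest node furthest from zero.
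\end{remark}

The number in Corollary \ref{c1} does not depend on $k$. The effect of the
adjustment appears when the number of areas is limited, as in question (iii).
Define
\[
Q_0=\min\{n,\ \rho^{1/2}\},\qquad
Q_k=\min\{n,\ \rho^{1/4}(\log en)^{1/2},\ \rho^{1/2}\}\quad(k>0).
\]

\begin{thm}\label{t2}
There are constants $c=c(k,p)>0$ and $C=C(k)$ such that, for all $m$, all $X$
and all $\rho\ge1$,
\[
c\,Q_k\le M_k(X,\rho)\le C\,Q_k .
\]
\end{thm}

The degree count therefore has the right order only when $\rho$ is at least of
order $n^2$ for REML, and at least of order $n^4/\log^2n$ for the NAS
likelihood. When $n$ exceeds every power of $\rho$, the constant can be
identified.

\begin{thm}\label{t3}
Fix $k$ and $p$, and let $\rho\to\infty$ and $\log n/\log\rho\to\infty$. Put
$u=1$ if $k=0$. If $k>0$, let $u\in(0,1)$ be the solution of
\[
u\artanh u=\frac{\log n}{2j_0\sqrt\rho}.
\]
Then, for any sequence of matrices $X$,
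\[
M_k(X,\rho)\sim\frac{j_0}{2}\,u\sqrt\rho .
\]
In particular, if also $k>0$ and $\log n=o(\sqrt\rho)$, then
$M_k(X,\rho)\sim(j_0/8)^{1/2}\rho^{1/4}(\log n)^{1/2}$.
\end{thm}

By Theorem \ref{t2}, REML can have of order $\sqrt\rho$ modes with of order
$\sqrt\rho$ areas. With the NAS factor, the same number of modes requires a
number of areas that is exponential in $\sqrt\rho$.

For a single mode, an elementary calculation gives the exact limit at each $m$.

\begin{thm}\label{t4}
Fix $m$, $p$ and $k>0$. Then $M_k(X,\rho)=1$ for every $X$ if and only if
\begin{equation}\label{one}
\{(n-1)(\rho-1)^2\}^{1/3}\le(2k\rho^2)^{1/3}+(n-2k)^{1/3}.
\end{equation}
\end{thm}

\section{Numerical Study}
We use the 95\% level, so that $2k\approx2.4207$. For $n=13$, $50$ and $500$,
the largest ratios allowed by (\ref{one}) are about $5.8$, $3.5$ and $2.5$.

\subsection{Study 1: an unbalanced design with a unique maximum}
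The unbalanced simulation design of Hirose (2016) has $m=15$, $p=2$ and, up to
scale and order, sampling variances $0.2,0.4,0.5,0.6,2$. We take three areas for
each value. The ratio is $10$, so (\ref{one}) fails. Nevertheless, by
(\ref{psi}) in Appendix A and eigenvalue interlacing, the mode is unique for all
$X$ and $y$ provided that
\[
3\sum_{D\in\{0.2,0.4,0.5,0.6\}}\frac{(2-D)^2}{(A+D)^2}\le13-2k+\frac{8k}{A^2}
\qquad(A>0).
\]
Convexity gives $(A+D)^{-2}\le(a^3A^{-2}+D)/(a+D)^3$ for every $a>0$. With
$a=0.75$, the left side is at most $7.5+9.4/A^2$. The right side exceeds
$10.5+9.6/A^2$. Hence $\hat A^{NAS}$ is always unique in this design.

\subsection{Study 2: an unbalanced design in which the interval jumps}
Take a common mean and $m=15$, with $D_i=1$ and $y_i=0$ for $i\le14$, and
$D_{15}=16$. Then
\[
2(\log L_k)'(A)=\frac{14y_{15}^2}{15(A+15)^2}-\frac{13}{A+1}-\frac1{A+15}
+\frac{2k}{A}.
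\]
Table \ref{tab} shows that the global maximum passes from one mode to the other
when $y_{15}$ moves by a quarter of its standard error. The two resulting
intervals for $\theta_{15}$ are disjoint.

\begin{table}[h]
\centering
\caption{The two modes $A_-<A_+$ and the interval (\ref{interval}) for area 15}
\label{tab}
\begin{tabular}{c|cccc}\hline
$y_{15}$ & $A_-$ & $A_+$ & $\log\{L_k(A_+)/L_k(A_-)\}$ & Interval\\\hline
27 & 0.36 & 24.5 & $-0.88$ & $0.7\pm1.3$\\
28 & 0.38 & 30.1 & $0.18$ & $18.7\pm6.5$\\\hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}
Uniqueness in the balanced case extends to an exact hierarchy. One more mode
becomes possible each time the ratio of the sampling variances passes a
threshold $\rho_q$, and no adjustment factor of the kind in Theorem \ref{t1}(3)
can raise these thresholds. For a limited number of areas, the factor $A^k$
lowers the power of $\rho$ from $1/2$ to $1/4$. Thus a factor chosen for
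coverage accuracy also limits multimodality.

These are worst-case results. They do not say how often several modes arise
under the model, and they do not contradict the coverage expansion of Hirose
(2016). The modes constructed in the proofs lie close together, unlike those of
Study 2. The upper bounds are proved for the factors $A^k$ only. We have not
determined the leading constant when $n$ grows like a power of $\rho$.

\appendix
\section{Proof of Theorems}
Below, $C$ denotes a constant that depends at most on $k$ and may change from
line to line.

\subsection{Preliminaries}
Rescale so that $1\le D_i\le\rho$. Choose an $m\times n$ matrix $K$ with
$K'K=I$, $K'X=0$ and $K'\diag(D_i)K=\diag(d_1,\ldots,d_n)$, and put
$s_j=(K'y)_j^2$. Then $1\le d_j\le\rho$, and $(s_j)$ ranges over all of
$[0,\infty)^n$ as $y$ varies. Since $L_{RE}$ is proportional to the density of
$K'y$,
\begin{equation}\label{F}
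F(A):=2(\log L_k)'(A)=\sum_{j=1}^n\frac{s_j}{(A+d_j)^2}
-\sum_{j=1}^n\frac1{A+d_j}+\frac{2k}A .
\end{equation}
By C1, $F(A)<0$ for large $A$. Let $Z$ be the number of positive zeros of $F$,
counted with multiplicity. Clearing denominators gives $Z\le2n$. Every positive
mode is a zero, and another zero lies between any two consecutive modes. Hence
\begin{equation}\label{count}
\text{number of modes}\le Z/2+1 .
\end{equation}

The upper bounds rest on the next lemma. All three lemmas of this subsection
are proved in Appendix B.

\begin{lem}\label{zeros}
Let $A_1,\ldots,A_r$ be positive zeros of $F$, each listed at most as often as
its multiplicity, and put $a_l=1+A_l$.
\begin{enumerate}
\item[(a)] If $r=2q$, then $\rho-1>(\rho_q-1)\min_la_l$.
\item[(b)] If $r=2q$ and $a>\max_la_l$, then
$\sum_l\log(1+\sqrt{a_l/a})\le j_0\sqrt{\rho/a}+C\log r$.
\item[(c)] If $k>0$ and all $A_l\le\rho$, then
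$\sum_l2\artanh(a_l^{-1/2})\le\log n+C\log2\rho$.
\end{enumerate}
\end{lem}

By (\ref{MH}) and $\rho_q\ge2$, we have $q^2\le C(\rho_q-1)$. So part (a) gives,
with multiplicities,
\begin{equation}\label{tail}
\#\{\text{zeros of $F$ in }(\tau,\infty)\}\le1+C\sqrt{\rho/(1+\tau)}
\qquad(\tau\ge0).
\end{equation}

The lower bounds use the following \emph{replicated design}. Given distinct
$t_1,\ldots,t_N\in(1,\rho]$, assign each $t_i$ as the sampling variance of $p+1$
areas, and give all other areas variance $1$. Whatever $X$ is, some nonzero
vector supported on those $p+1$ areas is orthogonal to the columns of $X$. Hence
each $t_i$ occurs among the $d_j$. In the same way, $1$ occurs at least
$n-N(p+1)$ times. We number the contrasts so that $d_i=t_i$ for $i\le N$, and we
take $s_j=0$ for $j>N$.

For $\tau>0$, put $w_j=(\tau+1)/(\tau+d_j)$, $w_0=1+1/\tau$,
$\sigma_j=s_jw_j^2/(\tau+1)$ and
\[
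\Lambda(f)=\sum_{j=1}^n\int_0^{w_j}f(w)\,dw-2k\int_0^{w_0}f(w)\,dw .
\]
With $b=(A-\tau)/(\tau+1)$ and $f_b(w)=(1+bw)^{-2}$, equation (\ref{F}) becomes
$(\tau+1)F(A)=\sum_j\sigma_jf_b(w_j)-\Lambda(f_b)$. Expanding in powers of $b$,
we see that $F$ has a zero of order at least $r$ at $\tau$ if and only if
\begin{equation}\label{mom}
\sum_{j=1}^n\sigma_jf(w_j)=\Lambda(f)\quad\text{for all polynomials $f$ of
degree less than $r$.}
\end{equation}

\begin{lem}\label{move}
Suppose that $F$ has a zero of order at least $r$ at $\tau>0$, that
$d_1,\ldots,d_r$ are distinct, and that $s_1,\ldots,s_r>0$. For
$(A_1,\ldots,A_r)$ near $(\tau,\ldots,\tau)$, there are positive values of
$s_1,\ldots,s_r$, depending continuously on the $A_l$, for which $F$ vanishes at
$A_1,\ldots,A_r$ with multiplicities. If the $A_l$ are distinct, a further small
change gives $F(A_1),\ldots,F(A_r)$ any prescribed signs.
\end{lem}

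Call points $0<v_1<\cdots<v_N<1$ a \emph{$(q,\kappa)$-grid} if
$\int_0^1f\ge\kappa\int_0^1|f|$ for every polynomial $f$ of degree less than
$2q$ that is nonnegative at all $v_i$.

\begin{lem}\label{build}
Let $r=2q$.
\begin{enumerate}
\item[(a)] Suppose that a $(q,\kappa)$-grid and a number $\tau>0$ satisfy
$(1+\tau)/v_1\le\rho$ and
\begin{equation}\label{enough}
n\kappa>N(p+1)+2k\left[1+\frac{r^2}{\tau}
\exp\left\{2r\artanh\frac1{\sqrt{1+\tau}}\right\}\right].
\end{equation}
Then $M_k(X,\rho)\ge q$ for every $X$.
\item[(b)] There is a $(q,1/2)$-grid with $N=8r$ and $v_1\ge(16r)^{-2}$.
\item[(c)] There is a $(q,\kappa)$-grid with $N=2q+1$, $v_1=1/\rho_{q+1}$ and
$1/\kappa=2(q+1)(2q+1)^2$.
\end{enumerate}
\end{lem}

\subsection{Theorem 1}
\emph{Part (1).} If $\rho\le\rho_q$, Lemma \ref{zeros}(a) gives $Z\le2q-1$. Now
apply (\ref{count}).

\medskip\noindent\emph{The design for parts (2) and (3).} By decreasing $\rho$,
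we may assume that $\rho_q<\rho\le\rho_{q+1}$. There are $N=2q+1$ distinct nodes
$v_i\in(1/\rho,1)$, weights $\omega_i>0$ and a number $\gamma>0$ such that
\begin{equation}\label{rule}
\sum_i\omega_iv_i^h=\frac1{h+1}\quad(0\le h<2q),\qquad
\sum_i\omega_iv_i^{2q}=\frac1{2q+1}-\gamma .
\end{equation}
Indeed, the $q$-point Gauss--Legendre rule on $[0,1]$ satisfies (\ref{rule})
with $\gamma>0$, and its smallest node is $1/\rho_q>1/\rho$. Add $q+1$ further
nodes with small positive weights. The first $2q$ equations can be restored by a
small change in the original nodes and weights, because their Jacobian is a
confluent Vandermonde matrix with columns scaled by positive numbers. We use the
replicated design with $t_i=1/v_i$.

\medskip\noindent\emph{Part (2).} For large $n$, define $\tau$ through
$2kw_0^{2q+1}=(2q+1)n\gamma$. Then $w_0\to\infty$ and $\tau\to0$. Uniformly in
$X$,
\[
\frac{\Lambda(w^h)}n=\frac1{h+1}-\frac{2kw_0^{h+1}}{n(h+1)}+O(n^{-1})
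\longrightarrow\sum_i\omega_iv_i^h\qquad(0\le h\le2q).
\]
Also $w_i\to v_i$ for $1\le i\le N$. Condition (\ref{mom}) with $r=2q+1$ is a
Vandermonde system in $\sigma_1,\ldots,\sigma_N$, so its solution satisfies
$\sigma_i/n\to\omega_i>0$. For large $m$, we thus obtain positive
$s_1,\ldots,s_N$ for which $F$ has a zero of order at least $2q+1$ at $\tau$.

Fix $c_0<\cdots<c_q$ close to $\tau$, and let $b_l$ range over $[c_{l-1},c_l]$
for $l=1,\ldots,q$. Lemma \ref{move} gives data, continuous in
$(b_1,\ldots,b_q)$, for which $F$ vanishes at these $2q+1$ points. There are no
other positive zeros, because $\rho\le\rho_{q+1}$ implies $Z\le2q+1$. Hence $F$
is positive on $(0,c_0)$, is negative on $(c_q,\infty)$, and has the sign of
$A-b_l$ on $(c_{l-1},c_l)$.

The continuous function $I_l(b_1,\ldots,b_q)=\int_{c_{l-1}}^{c_l}F$ is therefore
positive on the face $b_l=c_{l-1}$ and negative on the face $b_l=c_l$. By the
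Poincar\'e--Miranda theorem, functions with this property have a common zero in
the box. At such a point $L_k(c_0)=\cdots=L_k(c_q)$, and $L_k$ is smaller
everywhere else.

\medskip\noindent\emph{Part (3).} By (\ref{rule}), as $A\to0$,
\[
F_\infty(A):=\sum_i\frac{\omega_i}{(1+Av_i)^2}-\frac1{1+A}
=-(2q+1)\gamma A^{2q}+O(A^{2q+1}).
\]
The first $2q+1$ Taylor coefficients are an invertible affine function of the
weights. For small $\eta>0$, change the weights by $O(\eta)$ so that the Taylor
polynomial becomes $-(2q+1)\gamma\prod_{l=1}^{2q}(A-l\eta)$. At the points
$(l+\frac12)\eta$, $l=0,\ldots,2q$, this polynomial has exact order $\eta^{2q}$,
while the remainder is $O(\eta^{2q+1})$. Fix $\eta$ so small that the weights
are positive and $F_\infty$ has signs $-,+,-,\ldots,-$ at these points.

Take $s_i=n\omega_it_i^2$ for $i\le N$, using the new weights. Then
$(2/n)\{\log(\tilde L_mL_{RE})\}'\to F_\infty$ pointwise on $(0,\infty)$, so the
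same signs hold for large $m$. Each of the $q$ changes from $+$ to $-$ gives a
mode. The maximum over $[0,\eta/2]$ is not attained at $\eta/2$, and gives one
more mode.\qed

\subsection{Theorem 2}
Write $\ell=\log en$.

\medskip\noindent\emph{Upper bound.} We have $Z\le2n$, and (\ref{tail}) gives
$Z\le C\sqrt\rho$. It remains to treat the case where $k>0$ and
$Q_k=\rho^{1/4}\ell^{1/2}$. Then $\rho\le n^4$, and $\tau=\sqrt\rho/\ell$ lies
in $[1,\rho]$. By Lemma \ref{zeros}(c) and $\artanh x\ge x$, there are at most
$C\ell\sqrt\tau$ zeros in $(0,\tau]$. By (\ref{tail}), there are at most
$C\sqrt{\rho/\tau}$ others. Both bounds equal $CQ_k$, and (\ref{count}) applies.

\medskip\noindent\emph{Lower bound.} We use the grid of Lemma \ref{build}(b).
Take $\tau=1$ if $k=0$, and $\tau=\max\{1,(6r/\ell)^2\}$ if $k>0$. In the second
case $x=r/\sqrt\tau\le\ell/6$. Since
$\artanh\{(1+\tau)^{-1/2}\}\le\tau^{-1/2}$, the square bracket in
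(\ref{enough}) is at most $1+x^2e^{2x}\le1+e^{3x}\le1+\sqrt{en}$. In both cases,
Lemma \ref{build}(a) therefore applies if
\[
n/2>8r(p+1)+2k(1+\sqrt{en})\qquad\text{and}\qquad512\,r^2\tau\le\rho .
\]
If $c'=c'(k,p)$ is small enough, these inequalities hold for every even $r$ with
$2\le r\le c'Q_k$; note that this range forces $n\ge2/c'$. Thus
$M_k(X,\rho)\ge\lfloor c'Q_k/2\rfloor$. Since also $M_k(X,\rho)\ge1$, the lower
bound follows.\qed

\subsection{Theorem 3}
The definition of $u$ implies that $u\sqrt\rho\ge c\rho^{1/4}$ for some $c>0$.

\medskip\noindent\emph{Upper bound.} For $k=0$, use Corollary \ref{c1}. Let
$k>0$. By (\ref{tail}), only $O(\rho^{1/8})=o(u\sqrt\rho)$ zeros exceed
$\rho^{3/4}$. Let $A_1,\ldots,A_r$ be the other zeros, with one omitted if
necessary to make $r$ even. We may assume that $r\ge2$. Define
$\bar u\in(0,1)$ by $r/\bar u=\sum_l\sqrt{a_l}$.

Apply Lemma \ref{zeros}(b) with $a=\rho^{7/8}$. Since $\max_la_l/a\to0$ and
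$r\le C\sqrt\rho$, we obtain
\[
r/\bar u\le(1+o(1))\,j_0\sqrt\rho .
\]
Lemma \ref{zeros}(c) and the convexity of $x\mapsto\artanh(1/x)$ on $(1,\infty)$
give
\[
2r\artanh\bar u\le(1+o(1))\log n=(1+o(1))\,2j_0\sqrt\rho\,u\artanh u .
\]
Use the first inequality if $\bar u\le u$, and the second if $\bar u>u$. In
either case $r\le(1+o(1))j_0u\sqrt\rho$, uniformly in the design and the data.
Now apply (\ref{count}).

\medskip\noindent\emph{Lower bound.} Fix $\varepsilon\in(0,1)$ and put
\[
u'=(1-\varepsilon)u,\qquad\tau=(u')^{-2}-1\ge\varepsilon,\qquad
q=\lfloor(1-\varepsilon)j_0u'\sqrt\rho/2\rfloor .
\]
Then $q\to\infty$. We use the grid of Lemma \ref{build}(c). By (\ref{MH}),
$(1+\tau)/v_1=\rho_{q+1}/(u')^2\sim(1-\varepsilon)^2\rho$, which is eventually
less than $\rho$. The numbers $r$, $N$ and $1/\kappa$ are bounded by powers of
$\rho$, so they are $n^{o(1)}$. If $k>0$, then
$2r\artanh u'\le(1-\varepsilon)\log n$. Hence, for any $k$, the right side of
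(\ref{enough}) is at most $n^{1-\varepsilon+o(1)}$, while the left side is
$n^{1-o(1)}$. Thus $M_k(X,\rho)\ge q$ eventually. Let $\varepsilon\to0$.

The last assertion of the theorem follows from $u\artanh u\sim u^2$ as
$u\to0$.\qed

\subsection{Theorem 4}
For any $d\ge\max_jd_j$, differentiation gives
\begin{gather}
\{(A+d)^2F(A)\}'=-2\sum_j\frac{s_j(d-d_j)(A+d)}{(A+d_j)^3}-\psi(A),\notag\\
\psi(A)=n-2k+\frac{2kd^2}{A^2}-\sum_j\frac{(d-d_j)^2}{(A+d_j)^2}.\label{psi}
\end{gather}
If $\psi\ge0$ on $(0,\infty)$, then the nonconstant rational function
$(A+d)^2F(A)$ decreases strictly, and the mode is unique for every $y$.

Rescale so that $\max_jd_j=\rho$, which keeps all $d_j\ge1$, and take $d=\rho$.
The sum in (\ref{psi}) is at most $(n-1)(\rho-1)^2/(A+1)^2$, and
\[
\min_{A>0}\,(A+1)^2\left(n-2k+\frac{2k\rho^2}{A^2}\right)
=\{(n-2k)^{1/3}+(2k\rho^2)^{1/3}\}^3 .
\]
Thus (\ref{one}) is sufficient.

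Suppose that (\ref{one}) fails. Take $(d_j)=(1,\ldots,1,\rho)$, which is
possible when $X$ consists of $p$ columns of the identity matrix. Then
$\psi(A_0)<0$ for some $A_0>0$. Since $\psi(A)\ge(n-2k)(1-\rho^2/A^2)$, we have
$A_0<\rho$. Put $g(A)=\sum_j(A+d_j)^{-1}-2k/A$. Then $\psi=\{(A+\rho)^2g\}'$ and
$g'\ge-g/A$, so
\[
\frac{\psi(A)}{(A+\rho)^2}\ge\left(\frac2{A+\rho}-\frac1A\right)g(A).
\]
The factor in parentheses is negative at $A_0$, and hence $g(A_0)>0$. Choose
$s_n=(A_0+\rho)^2g(A_0)$ and all other $s_j=0$. Then $F(A_0)=0$ and $F'(A_0)>0$,
so $L_k$ has a mode on each side of $A_0$.\qed

\section{Proof of Lemmas}
We use several classical ideas: Stieltjes' electrostatic description of
quadrature nodes (Szeg\H{o} 1975, Section 6.7), the extremal property of Gauss
rules for Chebyshev systems (Karlin and Studden 1966), and Rayleigh's power sums
of Bessel zeros. Jensen's formula has been used in a similar way to count the
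extrema of Gaussian mixtures, for example by Polyanskiy and Wu (2020).

\subsection{A determinant, and Lemma 2}
Let $\Delta$ denote the Vandermonde product and $\per$ the permanent. The
identity of Borchardt (1857), combined with Cauchy's determinant, states that
\[
\det\left[\frac1{(A_l+t_j)^2}\right]_{l,j=1}^r
=\frac{\Delta(A)\Delta(t)}{\prod_{l,j}(A_l+t_j)}
\per\left[\frac1{A_l+t_j}\right]_{l,j=1}^r .
\]
After division by $\Delta(A)\Delta(t)$, the left side is the determinant of the
divided differences of $(A+t)^{-2}$ in both variables. By continuity, this
determinant is positive for all $A_l>0$ and $t_j\ge0$, distinct or not.

Let $U$ be the span of the functions $t\mapsto\partial_A^h(A+t)^{-2}|_{A=A_l}$,
where $h$ is less than the number of times $A_l$ is listed. It follows that
$\dim U=r$, and that
\begin{equation}\label{cheb}
\text{a nonzero $f\in U$ has at most $r-1$ zeros in $[0,\infty)$, with
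multiplicities.}
\end{equation}

To prove Lemma \ref{move}, consider the divided differences
$F[A_1,\ldots,A_l]$, $l=1,\ldots,r$. They are affine in $s_1,\ldots,s_r$, with
coefficients that are continuous in the $A_l$. The linear part is invertible by
the above. At $(\tau,\ldots,\tau)$ they vanish for the given positive $s_j$, so
the solution stays positive nearby. For distinct $A_l$, the affine map from
$(s_1,\ldots,s_r)$ to $(F(A_1),\ldots,F(A_r))$ is invertible, which gives the
last claim.\qed

\subsection{Lemma 1(a)}
\emph{Step 1: a quadrature rule.} Maximize
\[
\frac{\prod_iT_i\,\prod_{i<j}(T_i-T_j)^2}{\prod_{i=1}^q\prod_{l=1}^{2q}(T_i+a_l)}
\]
over $T\in[0,\infty)^q$. Since $a_l\ge1$ and $|T_i-T_j|\le(1+T_i)(1+T_j)$, this
function is at most $\prod_iT_i/(1+T_i)^2$. So the maximum is attained, and we
can order the coordinates as $0<T_1<\cdots<T_q$. At this point
\begin{equation}\label{stat}
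\frac1{T_i}+\sum_{j\ne i}\frac2{T_i-T_j}=\sum_l\frac1{T_i+a_l}.
\end{equation}
Multiplying by $T_i$, we can rewrite this as
\begin{equation}\label{eq}
\sum_l\frac{a_l}{T_i+a_l}+2\sum_{j\ne i}\frac{T_j}{T_i-T_j}=1\qquad(1\le i\le q).
\end{equation}
We then have the partial fraction expansion
\begin{equation}\label{pf}
\frac{\prod_l(x-a_l)}{x\prod_i(x+T_i)^2}
=\frac1x-\sum_i\frac{\lambda_i}{(x+T_i)^2},\qquad
\lambda_i=\frac{\prod_l(T_i+a_l)}{T_i\prod_{j\ne i}(T_i-T_j)^2}>0 .
\end{equation}
Indeed, (\ref{stat}) says that the residue at $-T_i$ vanishes. The residue at
$0$ is then $1$, because the left side behaves like $1/x$ at infinity.

\medskip\noindent\emph{Step 2: $T_q\ge(\rho_q-1)\min_la_l$.} Let $T_i^*$ and
$\lambda_i^*$ be the result of Step 1 when every $a_l$ is replaced by $1$. Expand
(\ref{pf}) about $x=1$. It shows that the $q$ nodes $1/(1+T_i^*)$, with weights
$\lambda_i^*/(1+T_i^*)^2$, integrate all polynomials of degree less than $2q$
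exactly on $[0,1]$. They are therefore the Gauss--Legendre nodes, and
$T_q^*=\rho_q-1$.

Equation (\ref{eq}) is invariant under a common scaling of the $a_l$ and $T_i$,
so in this step we may assume that $\min_la_l=1$. Choose $i$ to minimize
$T_i/T_i^*$, and suppose that $T_i<T_i^*$. The first sum in (\ref{eq}) then
exceeds $2q/(T_i^*+1)$. For $j\ne i$ we have $T_j/T_i\ge T_j^*/T_i^*$, and both
ratios lie on the same side of $1$. The function $x/(1-x)$ increases on each
side of $1$, so the second sum is at least its starred counterpart. The left
side of (\ref{eq}) would then exceed $1$, a contradiction. Hence $T_j\ge T_j^*$
for all $j$.

\medskip\noindent\emph{Step 3: $\rho>1+T_q$.} Put $t_i=1+T_i$. By (\ref{pf})
with $x=A+1$, the function
$\int_1^\infty(A+t)^{-2}dt-\sum_i\lambda_i(A+t_i)^{-2}$ vanishes at
$A_1,\ldots,A_{2q}$, with multiplicities. Thus
$\int_1^\infty f=\sum_i\lambda_if(t_i)$ for all $f\in U$.

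Choose a nonzero $f\in U$ with double zeros at $t_1,\ldots,t_{q-1}$ and a zero
at $t_q$; these are $2q-1$ linear conditions. Then $\int_1^\infty f=0$. By
(\ref{cheb}), these multiplicities are exact and $f$ has no other zero in
$[0,\infty)$. So we may take $f\ge0$ on $[0,t_q]$.

In (\ref{F}), write $(A+d)^{-1}=\int_d^\infty(A+t)^{-2}dt$ for $d=d_j$ and for
$d=0$. Since $F$ vanishes at the $A_l$ and $\int_1^\infty f=0$, we get
\[
0=\sum_js_jf(d_j)+\sum_j\int_1^{d_j}f+2k\int_0^1f .
\]
If $\rho\le t_q$, every term is nonnegative. This forces $k=0$ and $d_j=1$ for
all $j$. But then $F$ has at most one zero, a contradiction. Steps 2 and 3 prove
(a).\qed

\subsection{Lemma 1(b) and (c)}
\emph{A form of Jensen's formula.} Let $G$ be analytic on
$\mathbb C\setminus(-\infty,0]$ and vanish at $a_1,\ldots,a_r>0$, with
multiplicities. For $a>0$, let $\Gamma$ be the image of the circle
$|\zeta|=1-1/(2r)$ under the conformal map $x=a(1+\zeta)^2/(1-\zeta)^2$.
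Jensen's formula in $\zeta$ and the inequality $\{1-1/(2r)\}^r\ge1/2$ give
\begin{equation}\label{jensen}
|G(a)|\le2\max_\Gamma|G|\,\prod_{l=1}^r
\frac{|\sqrt{a_l}-\sqrt a|}{\sqrt{a_l}+\sqrt a}.
\end{equation}
Zeros outside the circle may be included in the product, since they only weaken
the bound. For $T\ge0$ we have
$(x+T)/(a+T)=(1-2c\zeta+\zeta^2)/(1-\zeta)^2$ with $c=(T-a)/(T+a)\in[-1,1]$.
Both quadratics have their roots on the unit circle, so
\begin{equation}\label{ratio}
\frac1{16r^2}\le\frac{|x+T|}{a+T}\le16r^2\qquad(x\in\Gamma,\ T\ge0).
\end{equation}

\medskip\noindent\emph{Part (c).} Take $G(x)=(x-1)F(x-1)$ and $a=1$, so that
$G(a)=2k$. From $F(A_1)=0$,
\[
\sum_j\frac{s_j}{d_j^2}\le a_1^2\sum_j\frac{s_j}{(A_1+d_j)^2}\le a_1n\le2\rho n .
\]
Using (\ref{ratio}) with $T=0$ and $T=d_j-1$, we find
$\max_\Gamma|G|\le Cr^6\rho n$. Also $r\le C\sqrt\rho$ by (\ref{tail}), which
depends only on part (a). The $l$th factor in (\ref{jensen}) equals
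$\exp\{-2\artanh(a_l^{-1/2})\}$. Taking logarithms proves (c).

\medskip\noindent\emph{Part (b).} Let $T_i$ and $\lambda_i$ be as in (\ref{pf}),
and put $S_h=\sum_iT_i^h$. Multiply (\ref{eq}) by $T_i^h$, sum over $i$, and
symmetrize the double sum. This gives
\begin{equation}\label{power}
hS_h=\sum_{g=1}^{h-1}S_gS_{h-g}+\sum_{i,l}\frac{a_lT_i^h}{T_i+a_l}\qquad(h\ge1).
\end{equation}
Let $R_h$ be the sum of the $(-2h)$th powers of the positive zeros of $J_0$. It
is known that $R_1=1/4$ and $hR_h=\sum_{g=1}^{h-1}R_gR_{h-g}$ for $h\ge2$
(Kishore 1963). By induction from (\ref{power}),
\[
qT_q^h\ge S_h\ge(4S_1)^hR_h\ge(4S_1/j_0^2)^h .
\]
Letting $h\to\infty$ and using Step 3 above, we obtain
$4S_1\le j_0^2T_q\le j_0^2\rho$.

Next, for $x>0$, put $\mu_i=T_i/(T_i+x)$ and $\mu(x)=\sum_i\mu_i$. Multiply
(\ref{eq}) by $\mu_i$, sum over $i$, and symmetrize again:
\[
\mu(x)=\sum_{i,l}\frac{a_lT_i}{(T_i+a_l)(T_i+x)}-\mu(x)^2+\sum_i\mu_i^2 .
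\]
The first sum is at most $S_1/x$, by (\ref{power}) with $h=1$. The last is at
most $\mu(x)$. Hence $\mu(x)^2\le S_1/x$, and
\begin{equation}\label{bessel}
\sum_i\log(1+T_i/a)=\int_a^\infty\frac{\mu(x)}x\,dx\le2\sqrt{S_1/a}
\le j_0\sqrt{\rho/a}.
\end{equation}

Finally, apply (\ref{jensen}) to
\[
G(x)=\frac{\prod_l(x-a_l)}{\prod_i(x+T_i)^2}=1-x\sum_i\frac{\lambda_i}{(x+T_i)^2}.
\]
Since $G(a)>0$, we have $a\sum_i\lambda_i(a+T_i)^{-2}<1$. So (\ref{ratio}) gives
$\max_\Gamma|G|\le Cr^6$. Cancelling the factors $\sqrt a-\sqrt{a_l}$ in
(\ref{jensen}), we find
\[
\prod_l\bigl(1+\sqrt{a_l/a}\bigr)^2\le Cr^6\prod_i(1+T_i/a)^2 .
\]
Together with (\ref{bessel}), this proves (b).\qed

\subsection{Lemma 3}
Write $\|f\|=\int_0^1|f|$. Throughout, $f$ is a polynomial of degree less than
$r$.

\medskip\noindent\emph{Part (a).} By (\ref{enough}), $\kappa>0$, and clearly
$\kappa\le1$. We have $N\ge r$, because otherwise some nonzero $f$ would vanish
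on the grid, and both $f$ and $-f$ would have positive integrals. Use the
replicated design with $t_i=(1+\tau)/v_i-\tau\in(1,\rho]$, so that $w_i=v_i$ for
$1\le i\le N$. There are enough areas by (\ref{enough}).

Recall that $|P_h|\le1$ on $[-1,1]$ and that $0<P_h(x)\le(x+\sqrt{x^2-1})^h$ for
$x\ge1$. Expanding $f$ in the polynomials $P_h(2w-1)$, we get
\[
|f(w)|\le r^2\exp\left\{2r\artanh\frac1{\sqrt{1+\tau}}\right\}\|f\|
\qquad(1\le w\le w_0).
\]
At most $N(p+1)$ of $w_1,\ldots,w_n$ differ from $1$. Hence, for every nonzero
$f$ that is nonnegative on the grid,
\[
\Lambda(f)\ge\{n\kappa-N(p+1)-2k\}\|f\|-2k\int_1^{w_0}|f|>0
\]
by (\ref{enough}). By compactness, $\Lambda(f)\ge\delta\sum_if(v_i)$ for all
such $f$ and some $\delta>0$. Farkas' lemma then gives
$\sigma_1,\ldots,\sigma_N\ge\delta$ that satisfy (\ref{mom}). By Lemma
\ref{move}, there are data for which $F$ has signs $+,-,\ldots,+,-$ at $2q$
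increasing points. These data have at least $q$ modes.

\medskip\noindent\emph{Part (b).} Put $\phi_i=(i-\frac12)\pi/N$ and
$v_i=\sin^2(\phi_i/2)$. Then $v_1\ge(2N)^{-2}=(16r)^{-2}$. The function
$\varphi(\phi)=\frac12f(\sin^2(\phi/2))\sin\phi$ is an odd trigonometric
polynomial of degree at most $r$. It satisfies $\int_0^\pi\varphi=\int_0^1f$ and
$\int_0^\pi|\varphi|=\|f\|$. Bernstein's inequality in $L^1$ (Zygmund 1959,
Chapter X) gives $\int_0^\pi|\varphi'|\le r\|f\|$.

Suppose that $f$ is nonnegative on the grid. On the cell of length $\pi/N$
centred at $\phi_i$, the negative part $\varphi_-(\phi)$ is at most
$|\int_{\phi_i}^\phi\varphi'|$. Integrating over each half cell and summing, we
get
\[
\int_0^\pi\varphi_-\le\frac\pi{2N}\int_0^\pi|\varphi'|\le\frac\pi{16}\|f\|
\le\frac14\|f\| .
\]
Hence $\int_0^1f\ge\|f\|/2$.

\medskip\noindent\emph{Part (c).} Let $\xi_i$ be the $2q+1$ distinct zeros of
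$\Pi=P_qP_{q+1}$, and put $v_i=(1+\xi_i)/2$. These are the nodes of the $q$-point
and $(q+1)$-point Gauss--Legendre rules on $[0,1]$. In the rule that contains
it, $v_i$ has weight $1/\{(q+1)|\Pi'(\xi_i)|\}$ (Szeg\H{o} 1975, Section 3.4).
Both rules integrate $f$ exactly. By Markov's inequality,
$|\Pi(\xi)/(\xi-\xi_i)|\le(2q+1)^2$ on $[-1,1]$. If $f$ is nonnegative on the
grid, Lagrange interpolation now gives
\[
\|f\|\le\max_{[0,1]}|f|\le(2q+1)^2\sum_i\frac{f(v_i)}{|\Pi'(\xi_i)|}
=2(q+1)(2q+1)^2\int_0^1f ,
\]
as required.\qed

\section*{References}
\begin{description}\small
\item Borchardt, C.W. (1857). Bestimmung der symmetrischen Verbindungen
vermittelst ihrer erzeugenden Function. \emph{J. Reine Angew. Math.} 53,
193--198.
\item Fay, R.E. and Herriot, R.A. (1979). Estimates of income for small places:
an application of James--Stein procedures to census data. \emph{J. Amer.
Statist. Assoc.} 74, 269--277.
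\item Gross, E., Drton, M. and Petrovi\'c, S. (2012). Maximum likelihood degree
of variance component models. \emph{Electron. J. Stat.} 6, 993--1016.
\item Grz\k{a}dziel, M. (2016). On the maximum likelihood degree of linear mixed
models with two variance components. arXiv:1608.08789.
\item Henn, L. and Hodges, J.S. (2014). Multiple local maxima in restricted
likelihoods and posterior distributions for mixed linear models. \emph{Int.
Stat. Rev.} 82, 90--105.
\item Hirose, M.Y. (2016). Non-area-specific adjustment factor for second-order
efficient empirical Bayes confidence interval. arXiv:1607.04407.
\item Karlin, S. and Studden, W.J. (1966). \emph{Tchebycheff Systems}.
Interscience.
\item Kishore, N. (1963). The Rayleigh function. \emph{Proc. Amer. Math. Soc.}
14, 527--533.
\item Li, H. and Lahiri, P. (2010). An adjusted maximum likelihood method for
solving small area estimation problems. \emph{J. Multivariate Anal.} 101,
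882--892.
\item Morris, C. and Tang, R. (2011). Estimating random effects via adjustment
for density maximization. \emph{Statist. Sci.} 26, 271--287.
\item Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of
nonparametric maximum likelihood estimator in mixture models.
arXiv:2008.08244.
\item Rukhin, A.L. (2011). Maximum likelihood and restricted likelihood
solutions in multiple-method studies. \emph{J. Res. Natl. Inst. Stand.
Technol.} 116, 539--556.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American
Mathematical Society.
\item Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical
Bayes confidence interval. \emph{Ann. Statist.} 42, 1233--1261.
\item Zygmund, A. (1959). \emph{Trigonometric Series}, 2nd ed. Cambridge
University Press.
\end{description}

\end{document}
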